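# An Inverse Eaves Theorem: Recovering a Convex Quadratic Set, up to Dilation and Bounded Error, from Its Bounded Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eaves' theorem, as extended by Nguyen, Nguyen and Sheu, decides whether a convex quadratic objective is bounded from below on a set defined by finitely many convex quadratic inequalities. We study the inverse problem: what do these yes-or-no answers reveal about the set, and which patterns of answers occur? We prove that the cone of bounded linear objectives determines a nonempty set of this kind, by an explicit formula, up to a dilation and a bounded error. The cones that occur are exactly the convex cones with finitely many faces, each closed modulo the lineality space of its closure. The least number of inequalities producing such a cone is the number of its irreducible faces. Up to the same equivalence, every such set is a finite sum of linear images of one chain of parabolas. The recovery can fail once a quartic constraint, a second-order cone constraint or an auxiliary variable is allowed.

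*2020 Mathematics Subject Classification.* 90C20, 90C25, 52A20.

*Key words and phrases.* convex quadratic programming, Eaves theorem, barrier cone, Minkowski–Weyl theorem.

## 1. Introduction

Consider the convex quadratic programming problem

$$\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1.1}$$

where $f_i(x)=x^TQ_ix+2(b^i)^Tx+\beta_i$ and $Q_i\succeq0$ for $i=0,\dots,m$. For $I'\subset I$, put

$$C_{I'}=\{x\in\mathbb R^n\mid f_i(x)\le0,\ \forall\,i\in I'\}.$$

We call a nonempty set of this form a *quadratic set*. Its recession cone is

$$0^+C_{I'}=\{v\mid Q_iv=0,\ (b^i)^Tv\le0,\ \forall\,i\in I'\}.$$

When $C_I$ is a polyhedron, Eaves [4] and Dostál [3] showed that the boundedness of (1.1) can be tested along recession directions. For a general nonempty $C_I$, Nguyen, Nguyen and Sheu [7] proved that (1.1) is bounded from below if and only if some $I'\subset I$ satisfies

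$$\big(v\in0^+C_{I'},\ Q_0v=0,\ (b^0)^Tv\le0\big)\ \Longrightarrow\ (b^i)^Tv=0,\quad\forall\,i\in I'\cup\{0\}.\tag{1.2}$$

(We allow $I'=\emptyset$, which covers objectives bounded on all of $\mathbb R^n$.)

Suppose that we are told the outcome of this test for every objective, and nothing else. How much do we know about $C_I$? For a nonempty set $S\subset\mathbb R^n$, the outcomes for linear objectives form the convex cone

$$B(S)=\Big\{c\in\mathbb R^n\ \Big|\ \inf_{x\in S}c^Tx>-\infty\Big\},$$

the negative of the barrier cone. It is unchanged by dilations and bounded displacements. With $E$ the Euclidean unit ball, we therefore write

$$S\preceq S'\quad\text{if}\quad S\subset MS'+RE\ \text{ for some }M,R>0.$$

We call $S$ and $S'$ *equivalent*, $S\approx S'$, if $S\preceq S'$ and $S'\preceq S$. If $S'$ is convex and $0\in\operatorname{int}S'$, then $S\preceq S'$ just means $S\subset MS'$ for some $M$. Thus two closed convex neighborhoods of $0$ are equivalent exactly when the optimal values of all linear objectives on them agree within one constant factor.

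Throughout, convex cones contain $0$ but need not be closed, and faces are nonempty. For a face $F$ of a convex cone $B$, let $L(F)=\operatorname{cl}F\cap(-\operatorname{cl}F)$. Let $F^-$ be the sum of the proper faces of $F$, with $F^-=\{0\}$ if there are none. We call $F$ *irreducible* if $F\ne F^-$.

Each nonzero $c\in B$ lies in the relative interior $\operatorname{ri}F$ of exactly one face. Let $\delta_B(c)$ be the distance from $c$ to the relative boundary of that face, or $|c|$ if the face is a subspace. Then $0<\delta_B(c)\le|c|$. Define

$$\widehat C(B)=\Big\{x\in\mathbb R^n\ \Big|\ c^Tx\ge-\frac{|c|^2}{\delta_B(c)},\ \forall\,c\in B\setminus\{0\}\Big\}.\tag{1.3}$$

**Theorem 1.1** (Main result).

(a) *Every quadratic set $C$ satisfies $C\approx\widehat C(B(C))$. For quadratic sets $C,C'\subset\mathbb R^n$, we have $B(C)\subset B(C')$ if and only if $C'\preceq C$.*

(b) *A convex cone $B\subset\mathbb R^n$ equals $B(C)$ for some quadratic set $C$ if and only if*

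$$B\text{ has finitely many faces, and }F+L(F)\text{ is closed for every face }F.\tag{1.4}$$

(c) *If* (1.4) *holds, the least number of convex quadratic inequalities defining such a set $C$ is the number of irreducible faces of $B$.*

So the equivalence classes of quadratic sets are in order-reversing bijection with the cones (1.4). For polyhedra, the corresponding statement follows from the Minkowski–Weyl theorem: $B(C)$ is dual to $0^+C$, and $C$ is within bounded distance of $0^+C$. For quadratic sets the recession cone determines only the closure of $B(C)$, and the remaining information lies in which boundary points belong to $B(C)$.

Earlier work treats the direct problem. It includes the $l_p$ duality of Peterson and Ecker [9] and Terlaky [14], the algorithm of Caron and Obuchowska [1], and the conditions of Kim, Tam and Yen [6]. Recent results on unboundedness allow objectives of higher degree over polyhedra [13] or over their integer points [2]. Formula (3.3) below, which computes $B(C)$ from the inequalities, is a form of $l_p$ duality and is not new. The idea of bounding an optimal value by the reciprocal of a distance to unboundedness goes back to Renegar [10]. To our knowledge, neither the recovery of $C$ from $B(C)$ nor the characterization (1.4) has appeared before.

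The Minkowski–Weyl theorem also describes a polyhedron by generators. Its usual extension concerns sums of a compact convex set and a cone [5], a class that excludes the parabola. The right generator for quadratic sets is

$$H_k=\{p\in\mathbb R^k\mid p_1\ge0,\ p_2\ge p_1^2,\ \dots,\ p_k\ge p_{k-1}^2\},$$

a version of Khachiyan's example (see [8]). Here $H_1$ is a ray, and $H_2$ is the feasible set of the motivating example (1.5) of [7]. Call a linear image of a quadratic set, from a space of any dimension, a *shadow*. Call a cone *semilinear* if it is a finite union of sets each given by finitely many homogeneous linear equations and strict inequalities.

**Theorem 1.2.**

(a) *Every quadratic set in $\mathbb R^n$ is equivalent to a finite sum $T_1H_n+\dots+T_rH_n$ with linear maps $T_j$. A nonempty set is equivalent to a shadow if and only if it is equivalent to a finite sum of linear images of some $H_k$.*

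(b) *The cones $B(S)$ of shadows $S$ are exactly the semilinear convex cones. Among the shadows with a given cone $B$ there is a largest one with respect to $\preceq$, and it is equivalent to $\widehat C(B)$.*

Our method is to put the constraints in a canonical form in which each contributes a subspace, or an open half of a subspace, to $B(C)$. Such a piece lies in the relative interior of a single face. This allows us to compare two systems of inequalities through their cones alone.

Section 2 illustrates the results and their limits. Section 3 contains the proofs, followed by corollaries on concave perturbations of the objective, on computation, and on constraints of higher degree.

## 2. Examples

**Example 2.1.** For $C=H_2$ we have $B=B(C)=\{c_2>0\}\cup\mathbb R_+e_1$. Its faces are $\{0\}$, $\mathbb R_+e_1$ and $B$. We have $\delta_B(c)=c_1$ on the open ray and $\delta_B(c)=c_2$ on the open half-plane. Hence

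$$\widehat C(B)=\{x\mid x_1\ge-1,\ x_2\ge x_1^2/4-1\}.$$

Formula (1.3) has recovered the parabola from purely linear data. Both nonzero faces are irreducible, so two inequalities are needed.

**Example 2.2.** Let $C=\{x\in\mathbb R^3\mid x_1^2\le x_3,\ x_2^2\le x_3\}$. Deleting either constraint changes $B(C)=\{0\}\cup\{c_3>0\}$. Nevertheless, this cone has only one irreducible face, and indeed $C\approx\{x_1^2+x_2^2\le x_3\}$.

**Example 2.3.** The cone $B=\{0\}\cup\{c\in\mathbb R^2\mid c_1>0,\ c_2>0\}$ is not closed and has $L(B)=\{0\}$. So no quadratic set has this cone, however many inequalities are used. It is the cone of the shadow $\{x_2\ge x_1^2\}+\{x_1\ge x_2^2\}$.

**Example 2.4.** The sets $\{x_2\ge x_1^2\}$ and $\{x_2\ge x_1^4\}$ have the same cone but are not equivalent. The second is a shadow, given by $x_1^2\le z$ and $z^2\le x_2$. Thus one quartic constraint or one auxiliary variable destroys Theorem 1.1(a).

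One second-order cone constraint does the same. Let

$$S=\{x\mid x_2\ge0,\ x_2^2\le x_3,\ x_1^2\le x_2x_3\},\qquad C=\{x\mid x_2\ge0,\ x_1^2+x_2^2\le x_3\}.$$

On $S$ we have $x_2\le x_3^{1/2}$ and $|x_1|\le x_3^{3/4}$. Also, $S$ contains $(0,0,t)$, $(\pm t,1,1+t^2)$ and $(0,t,t^2)$ for $t\ge0$. Therefore $B(S)=\{c_3>0\}\cup\mathbb R_+e_2=B(C)$. However, $(t^3,t^2,t^4)\in S$, whereas $|x_1|=O(1+|x_3|^{1/2})$ on every set $MC+RE$.

## 3. Proof of Theorems 1.1 and 1.2

We use the following facts from [12].

- **R1.** The relative interiors of the faces of a convex set partition it, and every relatively open convex subset lies in one of them. A face that meets the relative interior of another face contains that face (Theorems 18.1 and 18.2).
- **R2.** If finitely many convex sets $S_j$ have a common interior point, then $B(\bigcap_jS_j)=\sum_jB(S_j)$ (Corollary 16.4.1).
- **R3.** For convex sets, taking relative interiors commutes with linear maps and finite sums (Theorem 6.6 and Corollary 6.6.2).

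By R1, the relative interior of each face of a semilinear convex cone is a union of some of its defining pieces. Such a cone therefore has finitely many faces, and their closures are polyhedral.

We first construct the canonical form of a quadratic set $C_I$. Let $U_i$ be the range of $Q_i$, let $\Pi_i$ be the orthogonal projection onto $U_i$, and let $l_i=\Pi_ib^i-b^i\in U_i^\perp$. These objects do not change when $C_I$ is translated. Put

$$N_i=\{x\mid|\Pi_ix|^2\le1+l_i^Tx\},\qquad N=\bigcap_{i\in I}N_i.\tag{3.1}$$

Then $0\in\operatorname{int}N$, and

$$MN_i=\{x\mid l_i^Tx\ge|\Pi_ix|^2/M-M\}\qquad(M>0).\tag{3.2}$$

**Lemma 3.1.** *If $C_I\neq\emptyset$, then $C_I\approx N$.*

*Proof.* Translate so that $0\in\operatorname{ri}C_I$. The inequality $f_i(x)\le0$ reads $l_i^Tx\ge q_i(\Pi_ix)$, where

$$q_i(u)=\tfrac12u^TQ_iu+(b^i)^Tu+\tfrac12\beta_i,\qquad u\in U_i.$$

For large $M$ we have $q_i(u)\ge|u|^2/M-M$, so $C_I\subset MN$. If $\beta_i<0$, then also $q_i(u)\le M|u|^2-1/M$ for large $M$. Hence $N\subset MC_{I\setminus J}$, where $J=\{i\mid\beta_i=0\}$.

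Let $V=\operatorname{span}C_I$. For $i\in J$, the convex function $f_i$ attains its maximum over $C_I$ at a relative interior point. So it vanishes on $C_I$, and hence on $V$. The convex set $C_J$ agrees with $C_I$ near $0$, and therefore $C_J=V$.

The set $\bigcap_{i\in J}N_i$ has the same recession cone as $C_J$, namely $V$. It is thus the sum of $V$ and a compact set. Consequently each $x\in N$ can be written as $x=v+w$ with $v\in V$ and $|w|\le R$, for a fixed $R$. For a suitable constant $M'$ we have $v\in N+RE\subset M'N$. It follows that $v\in M'M(C_{I\setminus J}\cap V)=M'MC_I$. □

Define

$$K_i^\circ=\{\lambda l_i+u\mid\lambda>0,\ u\in U_i\},\qquad K_i=\{0\}\cup K_i^\circ.$$

Then $K_i^\circ=\operatorname{ri}K_i$ and $\operatorname{cl}K_i=\mathbb R_+l_i+U_i$.

**Lemma 3.2.** *If $C_I\ne\emptyset$, then*

$$B(C_I)=B(N)=\sum_{i\in I}K_i.\tag{3.3}$$

*Let $F_i$ be the face of this cone with $K_i^\circ\subset\operatorname{ri}F_i$. For any face $F$, put $I(F)=\{i\mid F_i\subset F\}$. Then*

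$$F=\sum_{i\in I(F)}K_i,\qquad\operatorname{ri}F=\sum_{i\in I(F)}K_i^\circ,\qquad\operatorname{cl}F=\sum_{i\in I(F)}(\mathbb R_+l_i+U_i).\tag{3.4}$$

*Proof.* For $x\in N_i$, $\lambda>0$ and $u\in U_i$,

$$(\lambda l_i+u)^Tx\ge\lambda(|\Pi_ix|^2-1)+u^T\Pi_ix\ge-\lambda-\frac{|u|^2}{4\lambda}.\tag{3.5}$$

So $K_i\subset B(N_i)$. Conversely, $N_i$ is invariant under translation by $(U_i+\mathbb Rl_i)^\perp$, so every $c\in B(N_i)$ has the form $\lambda l_i+u$ with $u\in U_i$. If $l_i=0$, this gives $c\in K_i$. If $l_i\ne0$, then $\lambda\ge0$ because $l_i\in0^+N_i$, and $\lambda=0$ forces $u=0$ because $\Pi_iN_i=U_i$. Thus $B(N_i)=K_i$, and (3.3) follows from R2 and Lemma 3.1.

The faces $F_i$ exist by R1. If $\sum_ic_i\in F$ with $c_i\in K_i$, then every $c_i$ lies in $F$. If $c_i\ne0$, then $c_i\in\operatorname{ri}F_i$, so $i\in I(F)$. This proves the first formula in (3.4). The second follows from R3. The third holds because a finitely generated cone is closed. □

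The next theorem is the central step.

**Theorem 3.3.** *Let $C$ be a quadratic set and $S$ a shadow, both in $\mathbb R^n$. The following statements are equivalent.*

(i) *Every convex function $\mathbb R^n\to\mathbb R$ that is bounded from below on $C$ is bounded from below on $S$.*

(ii) *$B(C)\subset B(S)$.*

(iii) *$S\preceq C$.*

*Proof.* We prove (i) ⇒ (ii) ⇒ (iii) ⇒ (i). The first implication is immediate.

(ii) ⇒ (iii). It suffices to prove the following two statements:

$$S\preceq\widehat C(B(S))\quad\text{for every shadow }S,\tag{3.6}$$

$$\widehat C(B)\preceq C\quad\text{for every convex cone }B\supset B(C).\tag{3.7}$$

*Proof of* (3.6). Linear maps preserve equivalence. So we may assume that $S=TN$, where $T$ is linear and $N$ is a canonical set (3.1) in some $\mathbb R^k$. Then

$$B:=B(S)=\{c\mid T^Tc\in B(N)\}.\tag{3.8}$$

By R1 and (3.4), $B(N)$ is semilinear. Hence $B$ is semilinear and has finitely many faces.

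Fix a face $F\ne\{0\}$ of $B$ and a unit vector $c^0\in\operatorname{ri}F$. By R3 and R1, $T^T(\operatorname{ri}F)\subset\operatorname{ri}G$ for some face $G$ of $B(N)$. By (3.4),

$$T^Tc^0=\sum_{i\in I(G)}(\lambda_i^0l_i+u_i^0),\qquad\lambda_i^0>0,\quad u_i^0\in U_i.$$

Let $0\ne c\in\operatorname{ri}F$ and $\delta=\delta_B(c)$. The vector $c-\delta c^0$ lies in $\operatorname{cl}F$ and has norm at most $2|c|$. Its image under $T^T$ lies in the finitely generated cone $\operatorname{cl}G$. Take as generators of this cone the vectors $l_i$ and plus or minus a basis of each $U_i$, for $i\in I(G)$. By Carathéodory's theorem, the image is a nonnegative combination of linearly independent generators. There are finitely many such families, so the coefficients are bounded by a constant times $|c|$.

Adding $\delta T^Tc^0$, we obtain

$$T^Tc=\sum_{i\in I(G)}(\lambda_il_i+u_i),\qquad\delta\lambda_i^0\le\lambda_i\le\kappa|c|,\quad u_i\in U_i,\quad|u_i|\le\kappa|c|,$$

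with $\kappa$ independent of $c$. For $y\in N$, (3.5) and $\delta\le|c|$ now give

$$c^TTy\ge-\sum_{i\in I(G)}\Big(\kappa|c|+\frac{\kappa^2|c|^2}{4\delta\lambda_i^0}\Big)\ge-M_F\frac{|c|^2}{\delta}$$

for a constant $M_F$. Any $M>0$ exceeding the finitely many $M_F$ satisfies $S\subset M\widehat C(B)$.

*Proof of* (3.7). Now let $N$ be the canonical form of $C$. Fix $i\in I$ and $x\in\widehat C(B)$. By R1, $K_i^\circ\subset\operatorname{ri}F$ for some face $F$ of $B$. Taking closures gives $U_i\subset L(F)$.

If $F$ is a subspace, then $|c^Tx|\le|c|$ for all $c\in F$. So $|\Pi_ix|\le1$ and $|l_i^Tx|\le|l_i|$.

Otherwise $0\notin\operatorname{ri}F$, so $l_i\ne0$. Translation by $u\in U_i$ preserves $\operatorname{cl}F$ and its relative boundary. Hence $\delta_B(l_i+u)=\delta_B(l_i)=:\delta$, and

$$(l_i+u)^Tx\ge-\frac{|l_i|^2+|u|^2}{\delta},\qquad\forall\,u\in U_i.$$

The choice $u=-\frac\delta2\Pi_ix$ yields

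$$l_i^Tx\ge\frac\delta4|\Pi_ix|^2-\frac{|l_i|^2}{\delta}.$$

In both cases (3.2) shows that $x\in MN_i$, with $M$ independent of $x$. Taking the largest of these constants, we get $\widehat C(B)\subset MN\approx C$.

(iii) ⇒ (i). Let $f$ be convex with $f\ge\gamma$ on $C$. Separate the open convex set $\{(x,t)\mid t>f(x)\}$ from $C\times\{\gamma\}$. Since $f$ is finite, the separating hyperplane is the graph of an affine function $a\le f$, with $a\ge\gamma$ on $C$. Then $a$, and hence $f$, is bounded from below on every set $MC+RE$. □

*Proof of Theorem 1.1.* (a) This follows from Theorem 3.3, together with (3.6) and (3.7) for $S=C$.

(b) Let $B=B(C_I)$. By (3.4), $B$ has finitely many faces. For $i\in I(F)$ we have $U_i\subset L(F)$, so (3.4) also gives $F+L(F)=\operatorname{cl}F$.

Conversely, let $B$ satisfy (1.4). Since $F\subset F+L(F)\subset\operatorname{cl}F$, we have $F+L(F)=\operatorname{cl}F$ for every face. The set $\operatorname{ri}F=\operatorname{ri}(\operatorname{cl}F)$ is invariant under translation by $L(F)$. So we can choose $c_F\in\operatorname{ri}F$ orthogonal to $L(F)$. Put

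$$K_F=\{0\}\cup\{\lambda c_F+u\mid\lambda>0,\ u\in L(F)\}\subset F.$$

We claim that

$$F=K_F+F^-.\tag{3.9}$$

If $F$ is a subspace, then $K_F=F$. Suppose it is not, so that $-c_F\notin\operatorname{cl}F$. Points of $F\setminus\operatorname{ri}F$ lie in proper faces, hence in $F^-$. For $c\in\operatorname{ri}F$, there is a largest $\lambda$ with $c-\lambda c_F\in\operatorname{cl}F$. It is positive, and $c-\lambda c_F\notin\operatorname{ri}F$. Write $c-\lambda c_F=c'+u$ with $c'\in F$ and $u\in L(F)$. By translation invariance $c'\notin\operatorname{ri}F$, so $c=(\lambda c_F+u)+c'\in K_F+F^-$. This proves (3.9).

By induction on the dimension, every face $F$ is the sum of the cones $K_G$ over the irreducible faces $G\subset F$: use (3.9) if $F$ is irreducible, and $F=F^-$ otherwise. Let $\Pi_F$ be the orthogonal projection onto $L(F)$. By (3.3), the quadratic set

$$\{x\mid|\Pi_Fx|^2\le1+c_F^Tx\ \text{ for every irreducible face }F\}\tag{3.10}$$

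has cone $B$.

(c) System (3.10) attains the stated number. Now let $B=B(C_I)$. If a face $F$ is not one of the $F_i$, then (3.4) gives $F=F^-$. So every irreducible face is some $F_i$, and there are at most $|I|$ of them. □

*Proof of Theorem 1.2.* (a) We may work with a canonical set $N\subset\mathbb R^n$. Call a matrix $T=[v_1,\dots,v_n]$ *admissible* if, for all $i\in I$ and all $a$,

$$l_i^Tv_a\ge0,\qquad\Pi_iv_a\ne0\ \Longrightarrow\ \big(a<n\text{ and }l_i^Tv_{a+1}>0\big).$$

By (3.3), $B(H_n)$ consists of $0$ and the vectors whose last nonzero entry is positive. So an admissible $T$ satisfies $T^TK_i\subset B(H_n)$ for all $i$, which gives $B(N)\subset B(TH_n)$. By Theorem 3.3, every finite sum of such sets $TH_n$ is $\preceq N$.

For the reverse relation we decompose points without cancellation, in the manner of [11]. Consider the linear forms given by the vectors $l_i$, the rows of the matrices $\Pi_i$, and the coordinates. Prescribing a sign, $\ge0$ or $\le0$, for each form defines a polyhedral cone, and these cones cover $\mathbb R^n$. Fix finitely many generators for each of them, and let $\mathcal G$ be the set of all these generators. Let $\rho$ and $\Lambda$ be the smallest and largest nonzero absolute values of the forms on $\mathcal G$. Choose

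$$M\ge\max\{2/\rho,\ 4n^3\Lambda/\rho^2\}.$$

Let $x\in N$. By Carathéodory's theorem, $x=M\sum_{j=1}^ks_jg_j$, where $k\le n$, $s_j>0$, and the $g_j$ are distinct generators of one of the cones. Put $J=\{j\mid s_j\ge1\}$. For $j,j'\in J$, write $j\to j'$ if $s_{j'}\ge2n^2s_j^2$. We claim that, for $j\in J$ and $i\in I$,

$$l_i^Tg_j\ge0,\qquad\Pi_ig_j\ne0\ \Longrightarrow\ \big(l_i^Tg_{j'}>0\text{ for some }j'\text{ with }j\to j'\big).\tag{3.11}$$

Indeed, none of the forms takes both signs on the $g_j$. So $l_i^Tg_j<0$ would give $l_i^Tx\le-M\rho\le-2$, which is impossible on $N$. Likewise, $\Pi_ig_j\ne0$ gives $|\Pi_ix|\ge M\rho s_j$, and hence

$$l_i^Tx\ge M^2\rho^2s_j^2-1\ge\tfrac12M^2\rho^2s_j^2.$$

Therefore some $j'$ satisfies $l_i^Tg_{j'}>0$ and $s_{j'}\ge M\rho^2s_j^2/(2n\Lambda)\ge2n^2s_j^2$. This proves (3.11).

For $j\in J$, let $J_a(j)$ be the set of indices reached from $j$ by exactly $a-1$ arrows. It is empty for $a>n$, because $s$ increases strictly along arrows. Let $T_j$ be the $n\times n$ matrix whose $a$th column is $\sum_{j'\in J_a(j)}g_{j'}$. By (3.11), $T_j$ is admissible.

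Define numbers $t_{j'}$, $j'\in J$, in order of increasing $s_{j'}$, by

$$t_{j'}=s_{j'}-\sum_{(j,a):\ a\ge2,\ j'\in J_a(j)}t_j^{2^{a-1}}.$$

The sum has at most $n^2$ terms, and each pair in it satisfies $s_{j'}\ge2n^2s_j^{2^{a-1}}>s_j$. So the recursion is well defined, and $0\le t_{j'}\le s_{j'}$ by induction. Collecting the coefficient of each $g_{j'}$ gives

$$\sum_{j\in J}s_jg_j=\sum_{j\in J}T_j\big(t_j,t_j^2,t_j^4,\dots,t_j^{2^{n-1}}\big)^T\in\sum_{j\in J}T_jH_n.$$

Let $\mathcal T$ be the finite set of admissible matrices whose columns are sums of at most $n$ elements of $\mathcal G$. It does not depend on $x$. The $T_j$ are distinct members of $\mathcal T$, since their first columns differ. As $0\in H_n$ and the terms with $s_j<1$ are uniformly bounded, we conclude that

$$N\subset M\sum_{T\in\mathcal T}TH_n+RE$$

for some $R$. This proves the first assertion. Applying a linear map gives such a decomposition for every shadow. Conversely, a finite sum of linear images of $H_k$ is a linear image of the quadratic set $H_k\times\dots\times H_k$.

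(b) The cone of a shadow is semilinear by (3.8). Conversely, let $B$ be a semilinear convex cone. For a unit vector $r$, put

$$Z(r)=\{x\mid|x|^2-(r^Tx)^2\le1+r^Tx\}.$$

Then $B(Z(r))=\{0\}\cup\{c\mid r^Tc>0\}$. For $\lambda=r^Tc>0$,

$$\inf_{x\in Z(r)}c^Tx=-\lambda-\frac{|c|^2-\lambda^2}{4\lambda}\le-\frac{|c|^2}{4\lambda}.$$

For a face $F$ of $B$, let $r_1,\dots,r_s\in\operatorname{span}F$ be the inner unit normals of the facets of $\operatorname{cl}F$, with $s=0$ if $F$ is a subspace. When $s\ge1$, we have $\delta_B(c)=\min_jr_j^Tc$ on $\operatorname{ri}F$. The set

$$S_F=E+F^\perp+Z(r_1)+\dots+Z(r_s)$$

therefore satisfies $B(S_F)=\{0\}\cup\operatorname{ri}F$, and $\inf_{S_F}c^Tx\le-|c|^2/(4\delta_B(c))$ for nonzero $c\in\operatorname{ri}F$. By separation, $\widehat C(B)\subset4\operatorname{cl}S_F\subset5S_F$.

Finite sums and nonempty finite intersections of shadows are shadows, so $S=\bigcap_FS_F$ is a shadow. By R2, $B(S)=B$, and we have shown that $\widehat C(B)\subset5S$. By (3.6), every shadow with cone $B$ is $\preceq\widehat C(B)$. □

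We close the section with three consequences. The first extends the test (1.2) for linear objectives to small concave perturbations.

**Corollary 3.4.** *Let $C_I\ne\emptyset$, $c\in\mathbb R^n$ and $Q\succeq0$. The function $c^Tx-\varepsilon x^TQx$ is bounded from below on $C_I$ for some $\varepsilon>0$ if and only if some $I'\subset I$ satisfies* (1.2) *for the objective $c^Tx$ and also satisfies $0^+C_{I'}\subset\ker Q$.*

*Proof.* Let $Z=\{x\mid x^TQx\le1+c^Tx\}$, and let $U$ be the range of $Q$. Since $MZ=\{x\mid c^Tx-x^TQx/M\ge-M\}$, the first property means $C_I\preceq Z$. By Theorem 3.3 and (3.3), this is equivalent to $c+U\subset B(C_I)$.

For $I'\subset I$, the dual cone of $B'=\sum_{i\in I'}K_i$ is $0^+C_{I'}$. Condition (1.2) for $c^Tx$ says that no hyperplane through $0$ separates $c$ properly from $B'$. This means $c\in\operatorname{ri}B'$ [12, Theorems 11.3 and 11.7]. The condition $0^+C_{I'}\subset\ker Q$ says that $U\subset\operatorname{cl}B'$. Together they give $c+U\subset\operatorname{ri}B'\subset B(C_I)$.

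Conversely, if $c+U\subset B(C_I)$, then $c+U\subset\operatorname{ri}F$ for some face $F$ by R1. The set $I'=I(F)$ satisfies both conditions. □

**Corollary 3.5.** *Let $C$ and $C'$ be given by convex quadratic inequalities with rational data, and suppose both are known to be nonempty. In polynomial time one can decide whether $C\preceq C'$, and compute a system with the fewest inequalities among those defining a quadratic set equivalent to $C$.*

*Proof.* Let $C=C_I$. For rational $c$, we use a dual form of the deletion procedure of [1]. Start with $J=I$, and consider the representations

$$c=\sum_{i\in J}(\lambda_il_i+u_i),\qquad\lambda_i\ge0,\quad u_i\in U_i.$$

If there is none, report $c\notin B(C)$. Otherwise delete from $J$ each $i$ for which $\lambda_i$ vanishes in all of them, and repeat until $J$ is unchanged. This takes $O(m^2)$ linear programs.

If $c\in\operatorname{ri}F$, then $I(F)\subset J$ throughout, by (3.4). If the procedure ends without a report, averaging gives a representation with all $\lambda_i>0$. Then $c\in B(C)$, and $J\subset I(F)$ for the face with $c\in\operatorname{ri}F$. So the procedure decides whether $c\in B(C)$ and finds $I(F)$.

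For a subspace $U$, the inclusion $c+U\subset B(C)$ holds exactly when $c\in B(C)$ and $U\subset\operatorname{cl}F$. This can be checked by linear programming. Doing so for each constraint of $C'$ decides $B(C')\subset B(C)$, that is, $C\preceq C'$.

Taking $c=l_i$ gives $I(F_i)$, and hence $L(F_i)$ and the inclusions among the $F_i$. We have $F_i^-=\sum_{F_j\subsetneq F_i}K_j$. Moreover, $F_i^-$ contains $F_i\setminus\operatorname{ri}F_i$, so $F_i^-=F_i$ exactly when their polyhedral closures agree. Linear programming thus finds the irreducible faces. It remains to write down (3.10) with $c_{F_i}=l_i-\Pi_{F_i}l_i$. □

Constraints of higher degree give new equivalence classes, as Example 2.4 shows. In the following setting they give no new cones.

**Corollary 3.6.** *Let $S=\{x\mid g_i(x)\le0,\ i\in I\}$ have nonempty interior, where the $g_i$ are convex polynomials with rational coefficients. Then $B(S)$ satisfies* (1.4), *and $S\preceq\widehat C(B(S))$.*

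*Proof.* By [13, Theorem 1.3], $g_i(x)=g_i(\Pi_ix)-l_i^Tx$, where $\Pi_i$ is the orthogonal projection onto a subspace $U_i$, $l_i\perp U_i$, and $g_i$ has a strongly convex quadratic lower bound on $U_i$. Define $N_i$, $N$ and $K_i$ from these data. By (3.2), $\{g_i\le0\}\subset MN_i$ for large $M$, so $K_i\subset B(\{g_i\le0\})$. The reverse inclusion follows exactly as in Lemma 3.2. By R2, $B(S)=B(N)$. Since $S\subset MN$, Theorem 1.1 applies. □

## 4. Concluding remarks

For sets defined by finitely many convex quadratic inequalities, the qualitative test (1.2) carries quantitative information. Its answers determine the feasible set up to a dilation and a bounded error, and they determine how many constraints an equivalent set needs. The constants depend on the data, as the parabolas $x_2\ge ax_1^2$ show. As for polyhedra, the number of summands in Theorem 1.2(a) can be exponential.

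For shadows and for constraints of higher degree, one cone can correspond to infinitely many classes, such as those of the sets $\{x_2\ge x_1^{2^k}\}$, $k\ge1$. We have identified the largest class. We do not know an intrinsic description of the others.
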